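# An exact threshold for √n-consistency of interior functionals of univariate power series estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many terms a polynomial regression on a scalar random regressor can have before its linear functionals stop being $\sqrt n$-consistent. The number of terms $K$ may be proportional to $n$. The functionals are weighted integrals over an interior set on which a local ratio $\rho(x)$ of terms to observations is below one. The regressor has a bounded, positive, continuous density, and the usual moment and bias conditions hold. The estimator is $\sqrt n$-consistent and asymptotically normal if the maximum of $\rho$ on that set is below $4/\pi-1$. It is not $\sqrt n$-consistent if the maximum is above $4/\pi-1$, and it is inconsistent above $(2/\pi)\log 2$. The exact exponent of the convergence rate, the asymptotic variance, and consistent standard errors are given. For a uniform regressor on $[-1,1]$ and an integral over $[-b,b]$, $b<1$, the critical value of $K/n$ is $|\cos 2|\sqrt{1-b^2}$.

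*Key words*: Series estimation; Power series; Many regressors; Convergence rates; Asymptotic normality

*JEL classification*: C14; C21

## 1. Introduction

A series estimator fits a conditional expectation by least squares on $K$ approximating functions. Quantities such as consumer surplus or a weighted average derivative are then computed from the fit. Bias is made small by taking $K$ large, so the distribution theory turns on how large $K$ may be. For linear functionals of a power series, Andrews (1991) required $K^6/n\to0$ and Newey (1997) required $K^3/n\to0$. The results of Belloni et al. (2015) and Chen and Christensen (2015) reduce this to $K^2\log K/n\to0$. Each condition makes the sample second moment matrix close to its expectation. That approach ends near $K=\sqrt n$, where the polynomial fit becomes unstable on the full support (Adcock et al., 2019; Xu and Zhang, 2024).

This paper finds the actual limit on $K$ for a scalar regressor and linear functionals supported in the interior. The limit is an explicit fraction of $n$. Below it the estimator is asymptotically normal, with a variance that is inflated by a universal function of the local number of terms per observation. Above it the convergence rate is a slower power of $n$, whose exponent is found. The failure is caused by rare stretches of the sample, about $\log n$ spacings long, where observations are thin. A polynomial can be very large on such a stretch while being small at every observation. Nothing similar occurs with $K$ Gaussian regressors, where the variance inflation $1/(1-K/n)$ is finite for every ratio below one.

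Several earlier results are related. Cattaneo et al. (2018) allow $K$ proportional to $n$ in the partially linear model, where the series terms are projected out and their coefficients are not the object of interest. Rakhmanov (1996) and Dragnev and Saff (1997) developed the constrained equilibrium problem used here. Rakhmanov (2007) showed that polynomials bounded on an equally spaced grid remain bounded inside the whole region where the constraint does not bind. For random nodes, Nordio et al. (2008), Tucci and Whiting (2014), and Xu and Shen (2026) study the error and the singular values of trigonometric least squares. To my knowledge the threshold, rate, and limit distribution given here have not been published.

The proofs borrow some classical devices. Polynomials are compared locally with functions of exponential type, as recently in Tao (2026), and interpolation nodes are chosen by Fekete's extremal method. Lemma 1 is proved by subordination, in the tradition of Baernstein (1974) and Davis (1974). The variance is identified by matching primal and dual bounds, as in homogenization theory (Jikov et al., 1994).

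To describe the estimator, let $g_0(x)=\mathrm E[y|x]$ and $p^K(x)=(1,x,\dots,x^{K-1})'$, and let $\mathcal P_K$ be the real polynomials of degree less than $K$. Let $\hat g$ be the least squares fit of $y_i$ on $p^K(x_i)$, $i=1,\dots,n$. For a known weight $w$, the parameter and its estimator are

$$\theta_0=a(g_0),\qquad \hat\theta=a(\hat g),\qquad a(g)=\int w(x)g(x)\,dx. \tag{1}$$

Write $\langle g,h\rangle_n=n^{-1}\sum_i g(x_i)h(x_i)$ and $\|g\|_n^2=\langle g,g\rangle_n$. Let $\hat v\in\mathcal P_K$ solve $\langle\hat v,p\rangle_n=a(p)$ for all $p\in\mathcal P_K$, and put $\hat v_i=\hat v(x_i)$. Then $\hat\theta=n^{-1}\sum_i\hat v_iy_i$. Its conditional variance is governed by

$$W_n=\|\hat v\|_n^2=\sup_{p\in\mathcal P_K\setminus\{0\}}\frac{a(p)^2}{\|p\|_n^2}=\sup_{p\in\mathcal P_K}\{2a(p)-\|p\|_n^2\}. \tag{2}$$

## 2. Convergence rates

Let $\varepsilon=y-g_0(x)$ and $\sigma^2(x)=\mathrm{Var}(y|x)$. Let $|\cdot|_0$ be the supremum norm on $[-1,1]$.

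*Assumption 1.* The data are i.i.d. The distribution $F_0$ of $x$ is supported on $[-1,1]$ and has a bounded density $f$ that is continuous and positive on $(-1,1)$. Also, $\sigma^2(x)$ is bounded away from zero and $\mathrm E[\varepsilon^4|x]$ is bounded.

*Assumption 2.* $K\to\infty$, $K/n\to c\in[0,1)$, and $\sqrt n\,\inf_{p\in\mathcal P_K}|g_0-p|_0\to0$.

The last requirement is the bias condition of Newey (1997). When $c>0$, or when $K$ is of order $n/\log n$, it holds if $g_0$ is Hölder continuous of any order above $1/2$.

*Assumption 3.* $S\subset(-1,1)$ is a nonempty finite union of nondegenerate compact intervals. The weight $w$ is zero off $S$, continuous on $S$, and nonzero on a dense subset of $S$.

If $g_0$ is a demand curve, approximate consumer surplus has $w$ equal to the indicator of a price interval. A weighted average derivative with a smooth, compactly supported weight takes the form (1) after integration by parts.

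A polynomial does not spread its $K$ degrees of freedom evenly over the support, and it cannot use more than one per observation anywhere. The resulting allocation is described by the measure $\mu$ that solves

$$\max\iint\log|x-t|\,d\mu(x)\,d\mu(t)\quad\text{subject to}\quad 0\le\mu\le F_0,\quad \mu([-1,1])=c. \tag{3}$$

We use the following result of Rakhmanov (1996) and Dragnev and Saff (1997). For $0<c<1$ the solution is unique. It is the only feasible measure for which, for some constant $\ell$, the continuous function $U(z)=\int\log|z-t|\,d\mu(t)-\ell$ satisfies

$$U\ge0\ \text{ on }\operatorname{supp}\mu,\qquad U\le0\ \text{ on }\operatorname{supp}(F_0-\mu). \tag{4}$$

By the minimum principle $U\ge0$ on the complex plane, so $U=0$ on $\operatorname{supp}(F_0-\mu)$. Let $B$ be the interior of that set. By reflection and Hopf's lemma, $\mu$ has a positive analytic density $m$ on $B$, and

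$$U(x+it)/(\pi|t|)\to m(x)\quad\text{as }t\to0,\text{ locally uniformly on }B. \tag{5}$$

For $c=0$ put $U=m=\ell=0$ and $B=(-1,1)$. The local number of terms per observation is

$$\rho(x)=m(x)/f(x),\qquad x\in B.$$

*Assumption 4.* $S\subset B$ and $\bar\rho=\max_S\rho<1$.

This condition is automatic when $c=0$. Section 4 gives $\rho$ in closed form for a uniform regressor.

The convergence rate is determined by the function

$$R(q)=\frac4\pi\int_0^1\frac{u^{2q}}{1+u^2}\,du=\frac2\pi\int_0^\infty\frac{e^{-2qs}}{\cosh s}\,ds,$$

which decreases from $R(0)=1$ to $R(\infty)=0$. Two of its values are

$$R(1)=4/\pi-1\approx0.273,\qquad R(1/2)=(2/\pi)\log2\approx0.441.$$

Define $\kappa\in(0,\infty]$ and $\gamma$ by

$$R(\kappa)=\bar\rho,\qquad \gamma=\min\{1/2,\ 1-1/(2\kappa)\}.$$

*Theorem 1. If Assumptions 1–4 hold then $\log W_n/\log n\xrightarrow{p}1-2\gamma$, and for every $\epsilon>0$,*

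$$\hat\theta-\theta_0=O_p(n^{-\gamma+\epsilon}),\qquad \liminf_{n\to\infty}\Pr(|\hat\theta-\theta_0|>n^{-\gamma-\epsilon})>0.$$

*If in addition $\bar\rho<4/\pi-1$ then $W_n=O_p(1)$ and $\hat\theta-\theta_0=O_p(n^{-1/2})$.*

There are thus three regimes. The estimator is $\sqrt n$-consistent for $\bar\rho<R(1)$. It is consistent at a slower polynomial rate for $R(1)<\bar\rho<R(1/2)$. It is not even bounded in probability for $\bar\rho>R(1/2)$. The exponent depends on $w$ only through its support, so a smoother weight does not help.

For a fixed smooth $g_0$ the slow rate can be avoided by using fewer terms. If $g_0$ may be any element of $\mathcal P_K$, no estimator avoids it.

*Theorem 2. Suppose that $f$, $K$ and $w$ satisfy Assumptions 1–4, and that $\varepsilon$ is $\mathrm N(0,1)$ and independent of $x$. For any estimators $\tilde\theta$, which may depend on $f$, and any $\epsilon>0$,*

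$$\sup_{g_0\in\mathcal P_K}\Pr(|\tilde\theta-a(g_0)|>n^{-\gamma-\epsilon})\to1.$$

## 3. Asymptotic normality

Under the growth conditions cited in the Introduction, $\hat v_i$ is close in mean square to $v(x_i)$, where $v=w/f$. When $c>0$ this is no longer so, because each weight depends on the positions of the neighboring observations. On the scale $1/n$ those observations look like a Poisson process, and polynomials look like functions with a bounded range of frequencies. This leads to the following problem.

Let $\Xi$ be a Poisson process of unit intensity on the line, and let $\Xi^0=\Xi\cup\{0\}$. A *weighting rule* is a square integrable function $\xi$ of $\Xi^0$. It gives the point $t\in\Xi$ the weight $\xi_t=\xi(\Xi-t)$. The *spectrum* of a function $h$ is the support of its Fourier transform $\int e^{-i\tau t}h(t)dt$. Let $\mathcal S_\rho$ be the real Schwartz functions whose spectrum is a compact subset of $(-\pi\rho,\pi\rho)$. Put $\Psi(0)=1$, and for $\rho>0$ put

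$$\Psi(\rho)=\inf\Big\{\mathrm E[\xi(\Xi^0)^2]:\ \sum_{t\in\Xi}\xi_th(t)=\int h\ \text{ a.s., for all }h\in\mathcal S_\rho\Big\}. \tag{6}$$

The infimum of the empty set is infinite. The function $\Psi$ does not depend on $f$, $w$ or $g_0$.

*Theorem 3. $\Psi$ is finite, continuous and nondecreasing on $[0,4/\pi-1)$, and is infinite for $\rho>4/\pi-1$. Also, $\Psi(\rho)>1$ for $\rho>0$.*

The asymptotic variance is

$$V=\int_S v(x)^2\sigma^2(x)\,\Psi(\rho(x))\,dF_0(x). \tag{7}$$

*Theorem 4. If Assumptions 1–4 hold and $\bar\rho<4/\pi-1$ then*

$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}\mathrm N(0,V).$$

When $c=0$, $V$ is the variance $\mathrm E[v(x)^2\sigma^2(x)]$ of Newey (1997). For these functionals, $K^3/n\to0$ can therefore be replaced by $K/n\to0$ with no change in the limit. When $c>0$ the variance is strictly larger.

For inference, let $\tilde g$ be an estimator of $g_0$ and define

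$$\hat V(\tilde g)=n^{-1}\sum_i\hat v_i^2\,[y_i-\tilde g(x_i)]^2.$$

The usual heteroskedasticity-robust estimator is $\hat V(\hat g)$.

*Theorem 5. Suppose that the conditions of Theorem 4 hold. If $|\tilde g-g_0|_0\xrightarrow{p}0$ then $\hat V(\tilde g)\xrightarrow{p}V$. If $c=0$ then $\hat V(\hat g)\xrightarrow{p}V$. If $c>0$ and $\sigma^2(x)$ is constant then $\hat V(\hat g)$ is inconsistent.*

Confidence intervals can thus be formed throughout the normal range, without computing $\rho$ or $\Psi$, by taking residuals from any uniformly consistent fit.

## 4. Uniformly distributed regressors

When $f=1/2$, problem (3) has an explicit solution, with

$$\rho(x)=\frac2\pi\arcsin\frac{c}{\sqrt{1-x^2}},\qquad B=\{x:x^2+c^2<1\}. \tag{8}$$

In this case Assumption 4 is not needed.

*Theorem 6. Suppose that Assumptions 1–3 hold with $x$ uniform on $[-1,1]$, and let $b=\max_{x\in S}|x|$.*

*(a) If $c<|\cos2|\sqrt{1-b^2}$ then $\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}\mathrm N(0,V)$. If $c>|\cos2|\sqrt{1-b^2}$ then $\hat\theta$ is not $\sqrt n$-consistent.*

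*(b) If $c<\sin(\log2)\sqrt{1-b^2}$ then $\hat\theta$ is consistent. If $c>\sin(\log2)\sqrt{1-b^2}$ then $\hat\theta$ is not bounded in probability.*

For example, consider approximate consumer surplus over the middle half of the price range, so that $b=1/2$. Then $\sqrt n$-consistency is lost at $K/n\approx0.360$ and consistency is lost at $K/n\approx0.553$. The constraint in (3) does not reach that interval until $K/n\approx0.866$.

## 5. Conclusion

For interior linear functionals of a univariate power series estimator, the limit on the number of terms is a local ratio of $4/\pi-1$ terms per observation. At that ratio Theorem 1 gives the exponent $1/2$, but does not decide $\sqrt n$-consistency. The results do not cover several regressors, nonlinear functionals, or weights that reach the boundary. It would also be useful to know the limit distribution above the threshold.

## Appendix. Proofs of Theorems

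Throughout, $C$ is a generic positive constant, "w.p.a.1" means with probability approaching one, and $\mathbb D$ is the open unit disc. A function bounded by one with spectrum in $[-\tau,\tau]$ extends to an entire function bounded by $e^{\tau|\mathrm{Im}\,z|}$. Fix $\psi\in\mathcal S_{1/\pi}$ with $\psi(0)=1$ and no zeros in $|z|\le2$. Three standard facts will be used.

*Interpolation.* Let $D$ be entire, with only simple zeros inside a contour $\Gamma$ and none on it. Let $\Phi$ be holomorphic on and inside $\Gamma$. Put $\mathcal L(x)=\sum_t\Phi(t)D(x)/\{D'(t)(x-t)\}$, summing over the zeros inside $\Gamma$. By the residue theorem,

$$\Phi(x)1(x\text{ inside }\Gamma)-\mathcal L(x)=\frac{D(x)}{2\pi i}\int_\Gamma\frac{\Phi(z)\,dz}{D(z)(z-x)}. \tag{A.1}$$

*Coupling.* Take a unit Poisson process of points $(x,s)$ in $\mathbb R\times(0,\infty)$. The regressors can be generated as the first coordinates of the $n$ points with $|x|<1$ and smallest $s/f(x)$. The $n$th smallest ratio is $n+o_p(n)$. Also, $\Xi_\lambda=\{\lambda x:s\le\lambda\}$ is distributed as $\Xi$. Hence, if $f^-<f<f^+$ on a compact interval $J\subset(-1,1)$, then w.p.a.1 the sample in $J$ contains $J\cap\lambda^{-1}\Xi_\lambda$ for $\lambda=nf^-$ and is contained in it for $\lambda=nf^+$.

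*Law of large numbers.* Let $\eta(\Xi^0)$ and $Z(\Xi)$ be integrable. As $\lambda\to\infty$, uniformly over functions $u$ with $\int(|u|+|u|^2)\le C$,

$$\mathrm E\Big|\frac1\lambda\sum_{t\in\Xi}\eta(\Xi-t)u(t/\lambda)-\mathrm E[\eta]\int u\Big|\to0,\qquad \mathrm E\Big|\int Z(\Xi-\lambda x)u(x)dx-\mathrm E[Z]\int u\Big|\to0. \tag{A.2}$$

Indeed, the centering is exact by the Mecke formula (Last and Penrose, 2017). The variances are $O(1/\lambda)$ when $\eta$ and $Z$ are bounded and depend on a bounded window, and such functions are dense in $L^1$.

The first lemma is the source of the function $R$.

*Lemma 1. Let $E\subset[-1,1]\setminus\{0\}$ be a finite, possibly empty, union of nondegenerate closed intervals. Let $G$ be the Green function of $\mathbb D\setminus E$ with pole at zero, set to zero on $E$. Let $\omega$ be the harmonic measure of the unit circle at zero in this domain. For $q>0$ and $\phi(s)=1-e^{-2qs}$,*

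$$\int_{-1}^1\phi(G(t))\,dt\ge2qR(q)\int_{-1}^1G(t)\,dt,\qquad \int_{-1}^1G(t)\,dt\ge2\omega^2.$$

*Proof.* Let $u$ be harmonic in the upper half disc, zero on the arc, and continuous up to the boundary except for at most logarithmic growth at zero. Then

$$u(z)=\frac{\mathrm{Im}\,z}{\pi}\int_{-1}^1\{|z-t|^{-2}-|1-tz|^{-2}\}u(t)\,dt.$$

Its inward normal derivative at $e^{i\vartheta}$ is $\dot u(\vartheta)=(2/\pi)\sin\vartheta\int(1-t^2)|e^{i\vartheta}-t|^{-4}u(t)dt$. Since $\int_0^\pi\sin^2\vartheta\,|e^{i\vartheta}-t|^{-4}d\vartheta=\pi/\{2(1-t^2)\}$,

$$\int_{-1}^1u(t)\,dt=\int_0^\pi\dot u(\vartheta)\sin\vartheta\,d\vartheta. \tag{A.3}$$

Because $0\le G\le-\log|z|$, we have $0\le\dot G\le1$. Also $\int_0^\pi\dot G=\pi\omega$. Thus (A.3) gives $\int G\ge2\{1-\cos(\pi\omega/2)\}\ge2\omega^2$.

Let $\Theta=G+i\tilde G$ be holomorphic in the upper half disc. Follow the boundary counterclockwise from $0+$ to $0-$. The function $\tilde G$ is continuous along this path, and its tangential derivative is the outward normal derivative of $G$. That derivative is zero on $(-1,1)\setminus E$ by symmetry, and negative on the interior of $E$ and on the arc. Since $\Theta+\log z$ is holomorphic at zero, $\tilde G$ is bounded and its total decrease is $\pi$. So $\tilde G$ can be normalized to make $\Theta$ take values in the half strip $\{s+i\vartheta:s>0,\ |\vartheta|<\pi/2\}$.

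Let $b(s,\vartheta)$ be the bounded harmonic function on the half strip with boundary values $\phi(s)$. Concavity of $\phi$ gives $b(s,\vartheta)\le\phi(s)$. Map the half strip to the right half plane by $\sinh$, apply the Poisson formula, and integrate by parts. For $|\vartheta|<\pi/2$ this gives

$$\partial_sb(0,\vartheta)=\frac2\pi\int_0^\infty\phi'(s)\frac{\cos\vartheta\cosh s}{\sinh^2s+\cos^2\vartheta}\,ds.$$

This is the mean of the decreasing function $\phi'$ under the distribution function $(2/\pi)\arctan(\sinh s/\cos\vartheta)$. It is therefore smallest at $\vartheta=0$, where it equals $2qR(q)$. Hence $u=b\circ\Theta-2qR(q)G$ has $\dot u\ge0$. By (A.3), $\int\phi(G)\ge\int b\circ\Theta\ge2qR(q)\int G$. QED.

*Lemma 2. Let $q>0$ and $0\le\rho<R(q)$. There are $M,\delta>0$ such that the following holds for all large $L$, with $N=ML$, outside an event of probability at most $e^{-2qL}$. If $h$ is holomorphic on $|z|\le N$, $|h(z)|\le e^{L+\pi\rho|\mathrm{Im}\,z|}$ on $|z|=N$, and $|h|\le1$ on $\Xi\cap[-N,N]$, then $|h(0)|\le e^{(1-\delta)L}$.*

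*Proof.* Choose $q_1>q$ and $\alpha<1$ with $\Delta=\alpha R(q_1)-\rho>0$. Choose $\delta>0$ with $q_1(1-4\delta)>q$, and put $M=1/(8\Delta\delta)$.

Consider the cells $[js,(j+1)s]\subset[-N,N]$, and trim a length $s^2$ from both ends of each. Fix $s$ so small that a trimmed cell meets $\Xi$ with probability at least $\alpha s$. Keep the leftmost point of $\Xi$ in each occupied trimmed cell, and divide by $N$ to obtain a set $\mathcal T$. The points of $\mathcal T\cup\{0,\pm1\}$ are at least $s^2/N$ apart. Rescale $h$ to $\mathbb D$ as well.

Let $H$ be harmonic in $\mathbb D$ with boundary values $L+\pi\rho N|\mathrm{Im}\,z|$. Note that $H/N$ is a fixed continuous function. Put $\beta_t(z)=(z-t)/(1-tz)$ and $u_A=H+\sum_{t\in A}\log|\beta_t|$. Choose $A\subset\mathcal T$ to maximize

$$\sum_{t\in A}H(t)+\sum_{t,t'\in A,\ t<t'}\log|\beta_t(t')|.$$

Removing or adding one point shows that

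$$u_{A\setminus\{t\}}(t)\ge0\ \ (t\in A),\qquad u_A(t)\le0\ \ (t\in\mathcal T\setminus A). \tag{A.4}$$

With $\tilde H$ conjugate to $H$, the function $he^{-H-i\tilde H}$ is bounded by one. Divide it by $z\prod_{t\in A}\beta_t(z)$ and integrate over circles with radius tending to one. The residue theorem and the first part of (A.4) give

$$|h(0)|e^{-u_A(0)}\le1+\sum_{t\in A}|t|^{-1}e^{-u_{A\setminus\{t\}}(t)}\le CN^2. \tag{A.5}$$

Divide $[-1,1]$ into $k$ equal closed intervals, and let $E$ be the union of those that meet $\mathcal T\setminus A$. For $t\in\mathcal T\setminus A$ and $x$ in the same interval,

$$u_A(x)-u_A(t)\le|H(x)-H(t)|+\sum_{t'\in A}\Big\{\log\Big(1+\frac{2/k}{|t-t'|}\Big)+\log\Big(1+\frac{2/k}{1-|t'|}\Big)\Big\}.$$

By separation, the sum is at most $CN\int_0^2\log(1+2/(kr))\,dr$. Fix $k$, independently of $L$, so that the right side is at most $\delta L$. Then $u_A\le\delta L$ on $E$ by (A.4). If $0\in E$, (A.5) gives the conclusion.

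Otherwise, apply the Poisson–Jensen formula in $\mathbb D\setminus E$ to $u_A$ and to $\pi\rho N|\mathrm{Im}\,z|$. The latter has Riesz measure $\rho N\,dt$ on the real line. Since $G=0$ on $\mathcal T\setminus A$, subtraction gives

$$u_A(0)\le\delta L+Y_E,\qquad Y_E=L\omega+\rho N\int G-\sum_{t\in\mathcal T}G(t).$$

There are at most $2^k$ possible sets $E$. For a fixed one, take $\phi(u)=1-e^{-2q_1u}$. Each cell contributes to $\mathrm E\exp\{-2q_1\sum G(t)\}$ a factor of at most $1-\alpha s\min\phi(G)$, where the minimum is over the rescaled cell. Independence, continuity of $\phi(G)$, and Lemma 1 give

$$\mathrm E\,e^{2q_1Y_E}\le\exp\Big\{2q_1\Big(L\omega-\Delta N\int G\Big)+o(L)\Big\}\le\exp\{2q_1\delta L+o(L)\},$$

where the last step uses $\omega-2\Delta M\omega^2\le\delta$. Hence $\Pr\{\max_EY_E>(1-3\delta)L\}\le e^{-2qL}$ for large $L$. Off this event, (A.5) gives the conclusion. QED.

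*Lemma 3. Let $q>0$ and $0\le\rho<R(q)$. There are $\epsilon,T_0>0$ and a function $\Omega=\Omega(\Xi)\ge1$ with $\mathrm E[\Omega^q]<\infty$ such that, for all $T\ge T_0$ and all $h$ holomorphic on $|z|\le T$,*

$$\sup_{-1\le t\le1}|h(t)|^2\le\Omega\Big\{\sum_{t\in\Xi,\ |t|\le T}\frac{|h(t)|^2}{1+t^2}+e^{-\epsilon T}\sup_{|z|\le T}|h(z)|^2e^{-2\pi\rho|\mathrm{Im}\,z|}\Big\}.$$

*Proof.* Choose $q_1>q$ and $\rho<\rho_1<R(q_1)$, and take $M,\delta$ from Lemma 2 for $(q_1,\rho_1)$. Let $\eta=\min\{1,\pi(\rho_1-\rho)/3\}$ and $\epsilon=\min\{\eta/2,1/(4M)\}$. Normalize $h$ so that the term in braces is one, and put

$$\Phi(z)=h(z)\,\frac{\sin\eta z}{2z}\,e^{-\eta z^2/T}.$$

Then $|\Phi|\le1$ on $\Xi\cap[-T,T]$, and on the disc

$$|\Phi(z)|\le\exp\{\epsilon T/2+\pi\rho_1|\mathrm{Im}\,z|-\eta|z|^2/T\}.$$

In particular $|\Phi(z)|\le e^{\pi\rho_1|\mathrm{Im}\,z|}$ for $|z|\ge T/2$.

Fix an integer $k\ge1/q$ and let $\Lambda=\max_{-T\le t\le T}|\Phi(t)||t+i|^{-k}$. The left side of the lemma is at most $C\Lambda^2$. Suppose that $\Lambda$ exceeds a large constant. Then the maximum is attained at some $t^*$ with $|t^*|<T/2$. The maximum principle for $\Phi(z)e^{\pm i\pi\rho_1z}(z\pm i)^{-k}$ in the two half discs gives

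$$|\Phi(z)|\le\Lambda(1+|z|)^ke^{\pi\rho_1|\mathrm{Im}\,z|}.$$

By Cauchy's estimate, $|\Phi'|\le C|\Phi(t^*)|$ within distance one of $t^*$. So a fixed, sufficiently fine lattice $\{t_j\}$ has a point within that distance at which $|\Phi(t_j)|\ge|\Phi(t^*)|/2$.

Put $e^l=\Lambda(1+|t_j|)^k$ and $L=\lceil(1+\delta)l\rceil$. Since $l\le\epsilon T/2+C$, the disc $|z-t_j|\le ML$ lies in $|z|\le T$ when $T_0$ is large. On it, $|\Phi(z)|\le e^l(1+ML)^ke^{\pi\rho_1|\mathrm{Im}\,z|}\le e^{L+\pi\rho_1|\mathrm{Im}\,z|}$. But $|\Phi(t_j)|\ge e^l/C>e^{(1-\delta)L}$. Therefore the exceptional event $\mathcal E_{jL}$ of Lemma 2 occurs for $\Xi-t_j$, and $\Lambda\le e^L(1+|t_j|)^{-k}$. The inequality thus holds with

$$\Omega=C+C\sup_{j,\,L}1(\mathcal E_{jL})\,e^{2L}(1+|t_j|)^{-2k},$$

where $L$ ranges over large integers. Finally, $\mathrm E[\Omega^q]\le C+C\sum_{j,L}e^{2(q-q_1)L}(1+|t_j|)^{-2}<\infty$. QED.

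The next lemma passes between polynomials and functions with bounded spectrum. For an interval $J$ let $\chi_J(x)=\sqrt{n/\pi}\int_Je^{-n(x-s)^2}ds$.

*Lemma 4. Suppose that Assumptions 1–4 hold. Let $J$ and $J'$ be compact intervals in $B$, with $J$ in the interior of $J'$. Each of the following holds w.p.a.1.*

*(a) For fixed $\eta>0$: $|p(z)|\le e^{n(U(z)+\eta)}\|p\|_n$ for all $p\in\mathcal P_K$ and $|z|\le2$.*

*(b) For fixed $0<b<\min_Jm$: for every real $h$ with $|h|\le1$ and spectrum in $[-\pi bn,\pi bn]$, some $p\in\mathcal P_K$ has $|p-\chi_Jh|\le e^{-n/C}$ on $S\cup\{x_1,\dots,x_n\}$.*

*(c) For fixed $b>\max_Jm$: for every $p\in\mathcal P_K$, some $h\in\mathcal S_{bn}$ has $|p\chi_J1_{J'}-h|\le e^{-n/C}\|p\|_n/(1+x^2)$ on $\mathbb R$.*

*Proof.* Mark observation $i$ independently with probability $(d\mu/dF_0)(x_i)$. Unmarked observations lie in $\operatorname{supp}(F_0-\mu)$, where $U=0$. Add or remove $o_p(n)$ marks to obtain exactly $K$. Removal is needed only if $c>0$, and can then be done within $B$ because $\mu(B)>0$. The marked set $\mathcal N$ satisfies $n^{-1}\sum_{t\in\mathcal N}\delta_t\to\mu$ weakly in probability, and $U=0$ at all other observations. Put $D(z)=e^{-n\ell}\prod_{t\in\mathcal N}(z-t)$.

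W.p.a.1 the observations are at least $n^{-3}$ apart, and each interval of length $u\ge n^{-1/2}$ contains at most $Cnu$ of them. For fixed $\delta>0$ it follows that, uniformly in $z$,

$$n^{-1}\sum_{i:\,|z-x_i|\ge n^{-3}}\log^+(\delta/|z-x_i|)\le C\delta+o(1).$$

The kernel $\log\max(|z-t|,\delta)$ is continuous, and its $\mu$-integral is within $C\delta$ of $U(z)+\ell$. So for any $\eta>0$, w.p.a.1, for all $|z|\le2$ and $t\in\mathcal N$,

$$|D(z)|+\Big|\frac{D(z)}{z-t}\Big|\le e^{n(U(z)+\eta)},\qquad |D'(t)|\ge e^{-n\eta},$$

and $|D(z)|\ge e^{n(U(z)-\eta)}$ whenever $\operatorname{dist}(z,\mathcal N)\ge n^{-3}$. Part (a) follows from Lagrange interpolation on $\mathcal N$ and $|p(x_i)|\le\sqrt n\|p\|_n$.

For (b), fix a small $d>0$. For $s\in J$, apply (A.1) to $\Phi(z)=h(z)e^{-n(z-s)^2}$ on a circle about $s$. The range $[d,2d]$ contains an interval of radii, of length $n^{-2}$, whose circles meet no zero of $D$. They all give the same $\mathcal L\in\mathcal P_K$. For any given real $x$, one of them stays at distance $n^{-3}$ from $x$ and from the zeros. On that circle

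$$|e^{-n(z-s)^2}|\le e^{-nd^2+4nd|\mathrm{Im}\,z|}.$$

By (5), $U(z)\ge(\pi b+4d)|\mathrm{Im}\,z|$ there if $d$ is small, so $|\Phi/D|\le e^{-n(d^2-\eta)}$. On $S$ and at the observations, $|D|\le e^{n\eta}$. At real points outside the circle, $|\Phi|\le e^{-nd^2}$. Taking $\eta=d^2/4$ shows that $\Phi$ is within $e^{-n/C}$ of $\mathcal P_K$ on the stated set. Distance to a subspace is a seminorm, so integration over $s\in J$ gives (b).

For (c), choose $b'$ with $\max_Jm<b'<b$. Repeat the argument with $\Phi(z)=p(z)e^{-n(z-s)^2}$ and $D(z)=\psi(z)\sin(\pi b'nz)$. The interpolants lie in a finite-dimensional subspace of $\mathcal S_{bn}$. On the circle, $|D(z)|\ge C^{-1}n^{-2}e^{\pi b'n|\mathrm{Im}\,z|}$, and $U(z)+4d|\mathrm{Im}\,z|\le\pi b'|\mathrm{Im}\,z|$ if $d$ is small. By (a), $|\Phi/D|\le e^{-n/C}\|p\|_n$ on the circle, and $|\Phi|\le e^{-n/C}\|p\|_n$ at points of $J'$ outside it. Finally, $|D(x)|\le C/(1+x^2)$ on $\mathbb R$. QED.

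The last lemma constructs the thin stretches.

*Lemma 5. Let $q>0$ and $\rho>R(q)$. There are constants $I>0$ and $u_0>I/(2q)$, and events $\mathcal F_N$ determined by $\Xi\cap[-N,N]$, with $\Pr(\mathcal F_N)\ge e^{-IN-o(N)}$. On $\mathcal F_N$, for large $N$, there is $h\in\mathcal S_\rho$ such that:*

*(a) $|h|\le e^{CN}$ on $\mathbb R$, and $|h(t)|\le e^{C\sqrt N}/(1+t^2)$ if $t\in\Xi$ or $|t|\ge N$;*

*(b) $\int h\tilde w\ge e^{u_0N}$ whenever $\tilde w\ge1$ on $[-N,N]$ and $|\tilde w|\le C_1$ on $\mathbb R$, where $C_1$ is any constant fixed in advance.*

*Proof.* Choose $R(q)<\rho_1<\rho$. Let $G(z,t)$ be the Green function of the plane cut along $(-\infty,-1]$ and $[1,\infty)$. For $x,t\in(-1,1)$,

$$G(x,t)=\log\frac{1-xt+\sqrt{(1-x^2)(1-t^2)}}{|x-t|},\qquad G(x,t)+G(x,-t)=\int_{\max(|x|,|t|)}^1\frac{2s\,ds}{\sqrt{(s^2-x^2)(s^2-t^2)}}.$$

On $[-1,1]$ define $\nu(t)=e^{-2qG(0,t)}1(|t|>\delta)$ and

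$$u(x)=\pi\rho_1\sqrt{1-x^2}-\int G(x,t)\nu(t)\,dt,\qquad I=\int(\nu\log\nu-\nu+1).$$

When $\delta=0$, the substitution $|t|=1/\cosh s$, under which $G(0,t)=s$, gives

$$\int(1-\nu)=2\pi qR(q),\qquad \int\frac{\nu(t)\,dt}{\sqrt{1-t^2}}=\pi R(q).$$

So $2qu(0)-I=2\pi q\{\rho_1-R(q)\}>0$ in that case. Fix $\delta>0$ small enough that $2qu(0)>I$.

The second formula for $G$ gives

$$u(x)=\int_0^{\sqrt{1-x^2}}k\big(\sqrt{r^2+x^2}\big)\,dr,\qquad k(s)=\pi\rho_1-\int_{-1}^1\frac{\nu(st)\,dt}{\sqrt{1-t^2}}.$$

Here $k$ is nonincreasing and $k(1)\ge\pi\{\rho_1-R(q)\}>0$. Hence $u$ is strictly decreasing in $|x|$. Choose $\epsilon>0$ so that $u_0=u(0)-3\epsilon$ exceeds both $u(\delta)+\epsilon$ and $I/(2q)$.

Let $\mathcal F_N$ be the event that $\Xi$ has no point in $[-\delta N,\delta N]$ and that

$$N^{-1}\sum_{t\in\Xi,\ |t|<N}G(x,t/N)-\int G(x,t)\nu(t)\,dt$$

is at least $-\epsilon$ for all $|x|<1$ and at most $\epsilon$ for $|x|\le\delta/2$. Under the Poisson law with intensity $\nu(t/N)$, this event holds w.p.a.1. That follows from the Glivenko–Cantelli theorem, because the functions $\min\{G(x,\cdot),M\}$ have uniformly bounded variation and $G(x,t)\le\log(2/|x-t|)$. Under the same law, the log likelihood ratio against unit intensity is $IN+o_p(N)$. The probability bound follows.

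On the plane cut along $(-\infty,-N]$ and $[N,\infty)$, let $\zeta=\sqrt{N^2-z^2}$ have positive real part. Let $\beta$ be the Blaschke product with $\log|\beta(z)|=-\sum_{t\in\Xi,|t|<N}G(z/N,t/N)$ and $\beta(0)>0$. Put

$$\Phi=\beta\,e^{\pi\rho_1\zeta}/(1+\zeta).$$

On $(-N,N)$ this function is real and vanishes on $\Xi$. On $\mathcal F_N$ it is positive for $|t|\le\delta N$, is at least $e^{N(u(0)-2\epsilon)}$ for $|t|\le1$, and is at most $e^{N(u(\delta)+\epsilon)}$ in absolute value for $\delta N\le|t|<N$.

Apply (A.1) with $D(z)=\sin\pi\rho_1z$ to the region outside the half strips $\{|\mathrm{Re}\,z|\ge N',\ |\mathrm{Im}\,z|\le1\}$. Here $N'$ lies in the middle third between the last two zeros of $D$ below $N$, at distance at least $1/C$ from $|x|$. Large circular arcs contribute nothing in the limit, since $\mathrm{Re}\,\zeta\le|\mathrm{Im}\,z|+N$. On the boundary of the half strips, $|D|\ge1/C$ and $\mathrm{Re}\,\zeta\le C\sqrt N$. The integrals of $|1+\zeta|^{-2}$ and $|z-x|^{-2}$ along it are bounded. Also, $|\Phi(x)|\le e^{C\sqrt N}$ for $N'\le|x|<N$. Thus

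$$|\mathcal L-\Phi1_{(-N,N)}|\le e^{C\sqrt N}\quad\text{on }\mathbb R.$$

The function $\mathcal L$ is bounded and has spectrum in $[-\pi\rho_1,\pi\rho_1]$. So $h(t)=\mathcal L(t)\psi(t/N)$ belongs to $\mathcal S_\rho$ for large $N$. Since $\psi>0$ on $[-1,1]$, the stated properties of $\Phi$ give (a) and (b). QED.

*Proof of Theorem 1.* For the upper bound, fix $0<q<\kappa$ and a compact neighborhood $S'\subset B$ of $S$, consisting of finitely many intervals, on which $\rho<R(q)$. By (5), $S'$ can be divided into finitely many intervals $J$ with the following property. There are $d>0$, $f^->0$ and $\rho'<R(q)$ such that, within distance $d$ of $J$, we have $f>f^-$ and $U(z)\le\pi\rho'f^-|\mathrm{Im}\,z|$.

Put $\lambda=nf^-$ and $\Omega_n(x)=\Omega(\Xi_\lambda-\lfloor\lambda x\rfloor)$ on $J$. For $j=\lfloor\lambda x\rfloor$, apply Lemma 3 to $h(z)=p((j+z)/\lambda)$ with $T=\lambda d/2$. By the coupling and Lemma 4(a), w.p.a.1, for all $p\in\mathcal P_K$ and $x\in J$,

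$$\frac{p(x)^2}{\Omega_n(x)}\le\sum_i\frac{p(x_i)^2}{1+(\lambda x_i-\lfloor\lambda x\rfloor)^2}+\|p\|_n^2.$$

Integrate over $S'$ and use the Cauchy–Schwarz inequality. W.p.a.1, for all $p\in\mathcal P_K$ and all square integrable $u$ that vanish off $S'$,

$$\Big(\int up\Big)^2\le C\|p\|_n^2\int u^2\Omega_n. \tag{A.6}$$

So $W_n$ is at most $C/n$ times a sum of $O(n)$ variables with uniformly bounded $q$th moments. If $\kappa>1$, taking $q=1$ gives $W_n=O_p(1)$. If $\kappa\le1$, subadditivity of $t^q$ gives $W_n=O_p(n^{1/q-1})$ for every $q<\kappa$.

For the lower bound, a fixed polynomial with $a(p)\ne0$ shows that $W_n\ge1/C$ w.p.a.1. Now suppose that $\kappa<1$ and fix $q>\kappa$. There is an interval $J\subset S$ on which $w$ has one sign and is bounded away from zero, together with $f^+>\max_Jf$ and $\rho'>R(q)$, such that $\rho'f^+<\min_Jm$. Take $I,u_0$ from Lemma 5 for $(q,\rho')$. Put $\lambda=nf^+$ and $N=\alpha\log n$, where $1/(2qu_0)<\alpha<1/I$.

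The middle half of $\lambda J$ contains at least $n/(CN)$ disjoint windows of length $2N$. In each, independently, the translate of $\mathcal F_N$ occurs for $\Xi_\lambda$ with probability at least $n^{-\alpha I-o(1)}$. So w.p.a.1 it occurs in some window, with center $\lambda x^*$.

Take $h$ from Lemma 5. By Lemma 4(b), some $p\in\mathcal P_K$ is exponentially close to $\chi_J(x)h(\lambda(x-x^*))$ on $S$ and at the observations. Lemma 5(b) gives $|a(p)|\ge n^{\alpha u_0-1}/C$. W.p.a.1 every interval of length $1/n$ contains at most $\log n$ observations. Hence the coupling and Lemma 5(a) give $\|p\|_n^2\le n^{-1+o(1)}$. By (2), $W_n\ge n^{1/q-1}$ w.p.a.1. This proves the assertions about $W_n$.

Let $e$ be the error of best uniform approximation of $g_0$ from $\mathcal P_K$. Then

$$\hat\theta-\theta_0=n^{-1}\sum_i\hat v_i\varepsilon_i+\langle\hat v,e\rangle_n-a(e)=n^{-1}\sum_i\hat v_i\varepsilon_i+o_p\big(\sqrt{W_n/n}\big). \tag{A.7}$$

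Given the regressors, the first term has variance between $W_n/(Cn)$ and $CW_n/n$, and fourth moment at most $C(W_n/n)^2$. The Chebyshev and Paley–Zygmund inequalities give the remaining conclusions. QED.

*Proof of Theorem 2.* Give the coefficients of $g_0$ independent $\mathrm N(0,\tau^2)$ priors. The posterior of $a(g_0)$ is normal, with a variance that depends only on the regressors and increases to $W_n/n$ as $\tau\to\infty$. Among intervals of a given length, the one centered at the mean has the largest normal probability. So the supremum in the theorem is at least $\Pr(|Z|\sqrt{W_n/n}>n^{-\gamma-\epsilon})$, where $Z$ is an independent standard normal. This tends to one by Theorem 1. QED.

*Proof of Theorem 3.* Suppose that $\rho>R(1)$ and that $\xi$ is feasible in (6). By separability, the constraint holds almost surely for all $h$ at once. Lemma 5 with $q=1$ gives

$$e^{u_0N}\le e^{C\sqrt N}\sum_{t\in\Xi}|\xi_t|/(1+t^2)\quad\text{on }\mathcal F_N.$$

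The sum has a finite second moment, by the Cauchy–Schwarz inequality, once it is divided by $\{\sum_{t\in\Xi}(1+t^2)^{-1}\}^{1/2}$. The sum in braces has all exponential moments, so it exceeds $N^2$ with probability $o(\Pr(\mathcal F_N))$. Hence $\Pr(\mathcal F_N)\le e^{-2u_0N+o(N)}$. This contradicts $2u_0>I$, so $\Psi(\rho)=\infty$.

Now let $0<\rho<R(1)$. Let $\mathcal B_\rho$ be the linear span of the stationary random functions

$$F(t)=\int h(t-s)Z(\Xi-s)\,ds,\qquad h\in\mathcal S_\rho,\quad Z\text{ bounded and measurable}.$$

These are bounded and have spectrum in $(-\pi\rho,\pi\rho)$. Let $F^0$ be $F(0)$ evaluated at the configuration $\Xi^0$. The Mecke formula gives $\mathrm E[Z(\Xi)\sum_t\xi_th(t)]=\mathrm E[\xi F^0]$, while $\mathrm E[Z]\int h=\mathrm E[F(0)]$. So $\xi$ is feasible if and only if $\mathrm E[\xi F^0]=\mathrm E[F(0)]$ for all $F\in\mathcal B_\rho$.

Lemma 3 with $q=1$ and $T\to\infty$ gives

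$$\mathrm E\sup_{-1\le t\le1}|F(t)|\le C\,\mathrm E[(F^0)^2]^{1/2}. \tag{A.8}$$

Thus $F^0\mapsto\mathrm E[F(0)]$ is a bounded linear functional. Its Riesz representer $\xi^{(\rho)}$, in the $L^2$ closure $\mathcal A_\rho$ of $\{F^0:F\in\mathcal B_\rho\}$, is the feasible rule of least norm. Therefore

$$\Psi(\rho)=\mathrm E[(\xi^{(\rho)})^2]=\sup_{F\in\mathcal B_\rho}\{2\mathrm E[F(0)]-\mathrm E[(F^0)^2]\}<\infty. \tag{A.9}$$

This shows that $\Psi$ is nondecreasing and left continuous. A feasible rule has mean one, and the constant rule is infeasible because $\mathrm{Var}(\sum_th(t))=\int h^2$. So $\Psi(\rho)>1$ for every $\rho>0$.

It remains to prove right continuity at $\rho\in[0,R(1))$. Let $\mathcal A_0$ be the constants and $\xi^{(0)}=1$. As $\rho'\downarrow\rho$, the rules $\xi^{(\rho')}$ are projections of one element onto decreasing subspaces, so they converge in $L^2$. Let $\xi$ be their limit minus $\xi^{(\rho)}$. Then $\xi$ is orthogonal to $\mathcal A_\rho$, has mean zero, and belongs to $\mathcal A_{\rho'}$ for every $\rho'>\rho$. We show that $\xi=0$.

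For large $k$ choose $F_k\in\mathcal B_{\rho+1/k}$ with $\mathrm E[(F_k^0-\xi)^2]\le4^{-k}$. By (A.8) and stationarity, $F_k$ converges almost surely in the norm $\sup_t|F(t)|/(1+t^2)$. The limit $F$ is stationary and integrable, has spectrum in $[-\pi\rho,\pi\rho]$, and satisfies $F(t)=\xi_t$ on $\Xi$. Put

$$X_T(\tau)=\frac1T\int\psi(t/T)F(t)e^{-i\tau t}dt,\qquad Y_T(\tau)=\frac1T\sum_{t\in\Xi}\psi(t/T)\xi_te^{-i\tau t}.$$

Fourier inversion gives

$$\frac1T\sum_{t\in\Xi}\psi(t/T)^2\xi_t^2=\frac T{2\pi}\int X_T(\tau)\overline{Y_T(\tau)}\,d\tau.$$

We have $X_T=0$ for $|\tau|\ge\pi\rho+1/T$. By orthogonality to $\mathcal A_\rho$, $Y_T=0$ for $|\tau|\le\pi\rho-1/T$. The remaining frequencies have measure at most $4/T$. Also $\sup_\tau|X_T|=O_p(1)$, while $\sup_\tau\mathrm E|Y_T|\to0$ by (A.2). So the right side tends to zero in probability as $T\to\infty$. By (A.2) the left side tends to $\mathrm E[\xi^2]\int\psi^2$. Hence $\xi=0$. QED.

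*Proof of Theorem 4.* Take $S'$ and $\Omega_n$ as in (A.6) with $q=1$, so that $\mathrm E[\Omega_n(x)]\le C$. Put $W=\int_Sw^2\Psi(\rho)/f$.

Fix $\epsilon>0$. Divide $S$ into finitely many short intervals $J_k$, and let $w_k$ be the average of $w$ on $J_k$. Choose constants such that $f_k^-<f<f_k^+$ on a compact interval $J_k'\subset S'$ containing $J_k$ in its interior. Choose $\rho_k^+<R(1)$ with $m<\rho_k^+f_k^-$ on $J_k$. If $c>0$, choose also $\rho_k^->0$ with $\rho_k^-f_k^+<m$ on $J_k$. By Theorem 3 this can be done so that $w_k$, $f_k^\pm$ and $\Psi(\rho_k^\pm)$ are within $\epsilon$ of $w$, $f$ and $\Psi(\rho)$ on $J_k$. Below, $r$ denotes any term that tends to zero in probability when first $n\to\infty$ and then $\epsilon\to0$.

We first show that

$$W_n\ge W+r. \tag{A.10}$$

If $c=0$, use in (2) a fixed polynomial that is close to $v$ in $L^2(F_0)$. If $c>0$, choose $F_k\in\mathcal B_{\rho_k^-}$ within $\epsilon$ of the supremum in (A.9), and evaluate it on $\Xi_\lambda$ with $\lambda=nf_k^+$. By Lemma 4(b), some $p\in\mathcal P_K$ is exponentially close to

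$$\sum_k(w_k/f_k^+)\,\chi_{J_k}(x)\,F_k(nf_k^+x).$$

The $F_k$ are bounded, so replacing $\chi_{J_k}$ by $1_{J_k}$ changes $a(p)$ and $\|p\|_n$ by $o_p(1)$. The coupling and (A.2) then give

$$2a(p)-\|p\|_n^2\ge\sum_k\frac{w_k^2|J_k|}{f_k^+}\{2\mathrm E[F_k(0)]-\mathrm E[(F_k^0)^2]\}+o_p(1)=W+r,$$

which proves (A.10).

Next we construct weights that are close to $\hat v_i$. For each $k$, now let $\lambda=nf_k^-$, and let $\xi_t$ be the weights given to $\Xi_\lambda$ by the rule $\xi^{(\rho_k^+)}$. For $x_i\in J_k$ put $\bar v_i=(w_k/f_k^-)\xi_{\lambda x_i}$ if $\lambda x_i\in\Xi_\lambda$. Put $\bar v_i=0$ for all other observations.

The signed measure $\nu_k=\lambda^{-1}\sum_t\xi_t\delta_{t/\lambda}-dx$ annihilates $\mathcal S_{\rho_k^+\lambda}$, and $\int(1+x^2)^{-1}d|\nu_k|=O_p(1)$. So Lemma 4(c) gives, uniformly in $p\in\mathcal P_K$,

$$\int_{J_k'}p\chi_{J_k}\,d\nu_k=o_p(1)\|p\|_n.$$

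The function $u_n=\chi_{J_k}1_{J_k'}-1_{J_k}$ has $\int u_n^2\to0$. Hence $\int u_np\,d\nu_k=o_p(1)\|p\|_n$ as well. For the discrete part of $\nu_k$ this follows from the Cauchy–Schwarz inequality and the coupling, and for the Lebesgue part from (A.6). Therefore $\int_{J_k}p\,d\nu_k=o_p(1)\|p\|_n$.

Multiply by $w_k$, sum over $k$, and apply (A.6) to $w-\sum_kw_k1_{J_k}$. This gives $\langle\bar v,p\rangle_n=a(p)+r\|p\|_n$ uniformly in $p$. Taking $p=\hat v$ gives $\langle\bar v,\hat v\rangle_n=W_n+r$. By (A.2), for any bounded measurable $u$,

$$n^{-1}\sum_i\bar v_i^2u(x_i)=\int_Suw^2\Psi(\rho)/f+r.$$

Consequently $\|\bar v-\hat v\|_n^2=W-W_n+r$. By (A.10), $\|\bar v-\hat v\|_n=r$. Since $\hat v$ does not depend on $\epsilon$,

$$n^{-1}\sum_i\hat v_i^2u(x_i)\xrightarrow{p}\int_Suw^2\Psi(\rho)/f. \tag{A.11}$$

Also, $\hat v_i^21(|\hat v_i|>2M)\le4\bar v_i^21(|\bar v_i|>M)+4(\hat v_i-\bar v_i)^2$, and each weighting rule is square integrable. So for every $\eta>0$,

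$$\lim_{M\to\infty}\limsup_{n\to\infty}\Pr\Big(n^{-1}\sum_i\hat v_i^21(|\hat v_i|>M)>\eta\Big)=0. \tag{A.12}$$

It follows that $\max_i\hat v_i^2/n\xrightarrow{p}0$, and hence $n^{-2}\sum_i\hat v_i^4\xrightarrow{p}0$. Apply the Lyapunov central limit theorem conditionally on the regressors, using (A.11) with $u=\sigma^2$. The conclusion follows from (A.7). QED.

*Proof of Theorem 5.* By (A.11), $n^{-2}\sum_i\hat v_i^4\xrightarrow{p}0$, and the conditional Chebyshev inequality, $n^{-1}\sum_i\hat v_i^2\varepsilon_i^2\xrightarrow{p}V$. The square root of this average differs from $\hat V(\tilde g)^{1/2}$ by at most $W_n^{1/2}|\tilde g-g_0|_0$. This gives the first conclusion.

Let $H$ be the least squares projection matrix, and let $X$ denote the regressors. The residual vector is $\varepsilon-H\varepsilon+(I-H)e$. The last term is negligible, because

$$n^{-1}\sum_i\hat v_i^2[(I-H)e]_i^2\le\big(\max_i\hat v_i^2/n\big)\,n|e|_0^2\xrightarrow{p}0.$$

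Put $T_n=n^{-1}\sum_i\hat v_i^2H_{ii}$. Then $\mathrm E[n^{-1}\sum_i\hat v_i^2(H\varepsilon)_i^2|X]\le CT_n$. If $c=0$, then $H_{ii}\le1$, $\sum_iH_{ii}=K=o(n)$ and (A.12) give $T_n\xrightarrow{p}0$. This proves the second conclusion.

If $\sigma^2$ is constant, $\mathrm E[\hat V(\hat g)|X]=V-\sigma^2T_n+o_p(1)$. Suppose that $c>0$, and take an interval $J\subset S$ and $0<b<\min_Jm$. Recall that $H_{ii}=\sup_pp(x_i)^2/\sum_jp(x_j)^2$. Lemma 4(b) with $h(x)=\sin\{\pi bn(x-x_i)\}/\{\pi bn(x-x_i)\}$ gives, w.p.a.1,

$$H_{ii}^{-1}\le C\sum_j(1+n|x_j-x_i|)^{-2}\quad\text{for all }x_i\in J.$$

So $n^{-1}\sum_{x_i\in J}H_{ii}^{-1}=O_p(1)$. With (A.12), and (A.11) for $u=1_J$, this shows that $T_n$ is bounded away from zero in probability. Consistency of the nonnegative variable $\hat V(\hat g)$ would imply $\mathrm E[\hat V(\hat g)|X]\ge V-o_p(1)$, a contradiction. QED.

*Proof of Theorem 6.* Formula (8) is known from the equally spaced case (Rakhmanov, 1996), and can be checked as follows. Let $\mu$ be the integral, over $s\in[0,c]$, of the arcsine distributions on $[-\sqrt{1-s^2},\sqrt{1-s^2}]$. Its density is $\pi^{-1}\arcsin\min\{1,c/\sqrt{1-x^2}\}$, which is at most $1/2$. The logarithmic potential $\int\log|x-t|$ of an arcsine distribution is constant on its support and larger elsewhere. Hence (4) holds, and (8) follows.

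For $c<\sqrt{1-b^2}$, Assumption 4 holds with $c=\sqrt{1-b^2}\,\sin(\pi\bar\rho/2)$. Since $\sin(\pi R(1)/2)=|\cos2|$ and $\sin(\pi R(1/2)/2)=\sin(\log2)$, the conclusions follow from Theorems 1 and 4.

For $c\ge\sqrt{1-b^2}$, note from (2) that $W_n$ is nondecreasing in $K$. The assertion about $W_n$ in Theorem 1 does not involve $g_0$. Applying it to a smaller number of terms shows that $W_n\ge n^2$ w.p.a.1. Equation (A.7) and the Paley–Zygmund bound do not use Assumption 4, so $\hat\theta$ is not bounded in probability. QED.
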